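# On a Reversed Shortcut Topology with Quasi-Polynomially Many Linear Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fan *et al.* studied networks in which each hidden neuron has one inbound edge and a shortcut to the output, and found all such topologies equally expressive on the line. In this paper, we ask what happens when every edge is reversed. Reversal preserves the numbers of neurons, edges, and paths, yet with the leaky ReLU it destroys the equivalence. First, we show that the reversed one-neuron-wide network with $M$ neurons and $n$ inputs has a maximum of $2^{\frac n2\log_2^2(M/\log_2M)+O(\log M)}$ linear regions, a growth that is neither polynomial nor exponential. Then, for every reversed topology, we give an invariant of its tree that determines the maximum up to a polynomial factor and an arbitrarily small change of exponent. Finally, when each neuron is replaced by a deep block, we show that the effective depth of the network is given exactly by the tree-depth.

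**Impact Statement**—Shortcut architectures are often compared by depth, size, or number of paths. We show that two architectures can agree in all three and differ superpolynomially in expressivity. For a whole family of architectures, we identify the quantity that does decide the comparison.

**Index Terms**—Shortcut network, expressivity, linear regions, leaky ReLU, tree-depth

## I. INTRODUCTION

Shortcuts are a standard part of deep architectures such as ResNet [2] and DenseNet [3]. A common way to measure what an architecture can express is to count its linear regions. For a fixed input dimension, two regimes are familiar: the count is polynomial in the number of neurons at bounded depth, and it can be exponential when the depth grows [4]–[6].

Fan *et al.* [1] analyzed a sparse topology in which a chain of $M$ single neurons sends a shortcut from each neuron to the output. They placed it in a family $\Omega^M$, with one member for each rooted tree with $M$ edges, and proved that all members represent univariate piecewise linear functions equally well. Following [7], they also noted that their topology has only $M+1$ implicit paths.

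Let us reverse every edge. Each hidden neuron now has one *outbound* edge and a shortcut *from the input*. The depth, the $2M+1$ edges, and the $M+1$ paths are unchanged. Are the reversed networks still equally expressive? If not, which property of the tree decides?

We answer both questions for the leaky ReLU with any slope $0<\alpha<1$. Table I gives the answer for the chain. All logarithms are in base 2.

**TABLE I.** Maximum number of linear regions of a chain of $M$ neurons with $n$ inputs.

| Shortcuts | ReLU | Leaky ReLU |
|---|---|---|
| To the output [1] | $O(M^n)$ | $O(M^n)$ |
| From the input | $O(M^{2n})$ | $M^{(n/2+o(1))\log M}$ |

We make three contributions. 1) We determine the region count of the reversed chain up to a polynomial factor, and show that no reversed topology exceeds it by more than such a factor (Theorem 1). 2) We characterize the count for every tree (Theorem 2). 3) We obtain the exact exponent for networks built from deep blocks (Theorem 3). The constructions are in Section III, the matching upper bounds in Section IV, and the block networks in Section V.

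## II. RELATED WORK

Region bounds for layered networks were developed in [4]–[6]. For an arbitrary acyclic network with one input, depth $L$, and a two-piece activation, Bartlett *et al.* [8] bounded the number of pieces by $12^L$ times the number of paths. Fan *et al.* [9] studied piece counts for networks with intra-layer links. On a deep chain, bounds of these types are exponential. We are not aware of an earlier subexponential upper bound or superpolynomial lower bound for the reversed leaky chain.

Chains with input shortcuts were used with threshold units by Rojas [10]. With the ReLU, they compute the max–min strings of Hanin and Sellke [11], who remarked that their width theorem does not readily extend to other two-slope activations.

The closest phenomenon we know of lies outside learning theory. The parametric shortest path problem on $V$ vertices has $V^{\Theta(\log V)}$ breakpoints in the worst case [12]–[14]. Our upper bound shares the idea of halving with Gusfield's argument [12], although a reversed network need not be concave and we split it by inverting neurons.

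Our construction combines digit extraction [17] with an idea from register programs [15] and catalytic computation [16]: a value can be added to a register that is already occupied. Tree-depth is treated in [18]. Its description by two disjoint subtrees, which we use in Section V, is known; see [19].

## III. EXPRESSIVITY

In this section, we define the networks, state the two main theorems, and prove their lower bounds. We fix $0<\alpha<1$ and put $\sigma(t)=\max(t,\alpha t)$. Constants in $O(\cdot)$ depend only on $n$. A *subtree* is a nonempty connected subgraph, and $|T|$ is the number of vertices of $T$.

### A. Forward and reversed networks

Let $T$ be a tree with root $o$ and $M$ other vertices, which are the hidden neurons. In the *forward* network, the root is the input $x\in\mathbb R^n$, each hidden neuron reads its parent, and the output is an affine combination of $x$ and all hidden neurons. These topologies form $\Omega^M$.

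In the *reversed* network, the root is the output:

$$z_v(x)=a_v\cdot x+b_v+\sum_{u\text{ child of }v}w_u\,\sigma(z_u(x)),\qquad f=z_o. \tag{1}$$

The *chain* is the path rooted at one end. A *linear region* is a maximal connected open set on which $f$ is affine. We write $R_n(T)$ for the largest number of linear regions of (1) over all parameters. Two elementary facts serve as baselines.

**Proposition 1:** (a) With the ReLU or with $\sigma$, a forward network has $O(M^n)$ regions. With $\sigma$ and $n=1$, every forward topology realizes exactly the continuous piecewise linear functions with at most $M$ breakpoints. (b) With the ReLU, the reversed chain has $O(M^{2n})$ regions.

**Analysis:** (a) Each pre-activation is a monotone function of one affine form, so each neuron adds at most one hyperplane of breakpoints. For $\sigma$ and $n=1$, take nonzero weights and place the new breakpoints at any $M$ distinct points. Each neuron breaks only at its own point and those of its ancestors. By triangularity, the neurons together with $1$ and $x$ span all continuous piecewise linear functions with these breakpoints.

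(b) The last inactive neuron, if there is one, determines an affine formula for $f$. Thus $f$ selects among $M+1$ affine functions. By continuity, it is affine on each cell cut out by the $O(M^2)$ hyperplanes on which two distinct ones agree. ∎

### B. One-neuron-wide networks

**Theorem 1:** For the reversed chain with $M\ge2$ hidden neurons,

$$\log R_n(T)=\frac n2\log^2\frac{M}{\log M}+O(\log M). \tag{2}$$

The right side is also an upper bound for every rooted tree with $M$ edges.

**The sketch of analysis:** Suppose a subnetwork can add any multiple of a sawtooth $g$ to the signal passing through it. We add a huge multiple of $g$, so that the following neurons respond to $g$ whatever else the signal contains. These neurons subtract $\lfloor g\rfloor$. A second subnetwork then removes the huge multiple and leaves a finer sawtooth. Two copies and $O(k)$ extra neurons thus multiply the number of teeth by $k$.

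**Preliminaries:** A *hinge* is an increasing continuous bijection of $\mathbb R$ with two linear pieces whose slopes have ratio $\alpha$ or $1/\alpha$. Every hinge has the form $t\mapsto b+w\sigma(\pm(t-s))$. We may therefore describe networks by

$$y_v=\ell_v(x)+\xi_v+\sum_{u\text{ child of }v}\phi_u(y_u), \tag{3}$$

where $\ell_v$ is affine and the edge leaving $u$ carries a hinge $\phi_u$. We also allow $\phi_u$ to be the identity, which agrees with a hinge on any given bounded set. The *offsets* $\xi_v$ stand for signals that arrive from outside. They are zero in the finished network.

Let $Q$ be a nonempty set of vertices, called *ports*, and let $\{x\}=x-\lfloor x\rfloor$. We say that $(T,Q)$ *carries $N$ teeth* if, for every root $o\in Q$, every compact $X\subset(0,N)\setminus\mathbb Z$, and every $B>0$, some network (3) satisfies

$$y_o=\{x\}+\sum_{v\in Q}\xi_v \tag{4}$$

whenever $x\in X$, $|\xi_v|\le B$ on $Q$, and $\xi_v=0$ off $Q$. We say that $T$ *has capacity* $\theta>0$ if $(T,Q)$ carries $\lceil2^{-|Q|}\theta\rceil$ teeth for every $Q$. We use four facts.

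**(F1)** In (4), $\{x\}$ may be replaced by $\lambda\{x\}$ for any $\lambda\ne0$. Start from the bound $B/|\lambda|$ and multiply all signals by $\lambda$. This turns a hinge $\phi$ into the hinge $\lambda\phi(\cdot/\lambda)$.

**(F2)** If a subtree $S$ has capacity $\theta$, so does $T$. Outside $S$, use identity edges and $\ell_v=0$. Replace each port, including the root, by the nearest vertex of $S$; this does not increase the number of ports. Each offset then either enters $S$ at one of the new ports or passes directly to the output. In particular, every tree has capacity 1, with $x$ entering at any one chosen vertex.

**(F3)** Put $\rho=1/(1-\alpha)$. Let $\psi_s$ be the continuous map that equals $t$ for $t\le s$, has slope $\alpha$ on $[s,s+\rho]$, and equals $t-1$ for $t\ge s+\rho$. It is a composition of two hinges, with slopes $(1,\alpha)$ and $(1,1/\alpha)$. Its inverse is also a composition of two hinges, and equals $t$ for $t\le s$ and $t+1$ for $t\ge s+\rho$.

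**(F4)** If $T$ contains disjoint subtrees $S_1,\dots,S_n$ of capacity $\theta$, then $R_n(T)\ge(2^{-n}\theta)^n$. As ports of $S_i$, take its vertices nearest to the root and to the other $S_j$, at most $n$ in all. Put $N=\lceil2^{-n}\theta\rceil$ and let $S_i$ add $N^i\{x_i\}$, with identity edges and $\ell_v=0$ elsewhere. The output is $\sum_iN^i\{x_i\}$ on the $N^n$ boxes $\prod_i[j_i+\frac14,j_i+\frac34]$, where $0\le j_i<N$. It is a different affine function on each box.

**Proposition 2:** If $T$ contains disjoint subtrees $S_1,S_2$ of capacity $\theta$ at distance $d$, then $T$ has capacity $d\theta/4$. The construction uses the input only inside $S_1$ and $S_2$.

**Analysis:** By (F2), we may assume that $T$ consists of $S_1$, $S_2$, and the connecting path $v_0,\dots,v_d$, where $v_0\in S_1$ and $v_d\in S_2$. Fix $Q$ and a root $o\in Q$. Let $p$ be the number of ports among $v_1,\dots,v_{d-1}$.

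Give $S_i$ the ports in $Q\cap S_i$ together with its endpoint of the path. These number at most $|Q|-p+1$, so both subtrees carry $N=\lceil2^{p-1-|Q|}\theta\rceil$ teeth.

Group the edges of the path into $\lfloor d/2\rfloor$ disjoint consecutive pairs. Call a pair *free* if its middle vertex is not a port. Since the root is a port, the two edges of a free pair point the same way. Let $k-1$ be the number of free pairs. Then

$$2^pk\ge k+p\ge\lfloor d/2\rfloor+1>d/2,$$

so $kN\ge2^{-|Q|}d\theta/4$. It suffices to produce $kN$ teeth.

Fix $B$ and a compact $X\subset(0,kN)\setminus\mathbb Z$. On $X$, the function $g(x)=k\{x/k\}$ takes values in $(0,k)$ and stays at some distance $\eta>0$ from the integers. Moreover, $\{x\}=g-\lfloor g\rfloor$. Put

$$B'=|Q|B+2k,\qquad \Lambda=2+(B'+\rho)/\eta .$$

Root each $S_i$ at its vertex nearest to $o$, which is one of its ports. By (F1) with the input $x/k$, we can let $S_1$ add $\Lambda g$ and $S_2$ add $(1-\Lambda)g$, for offsets up to $B+B'+\Lambda k$.

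Number the free pairs $j=1,\dots,k-1$. On the $j$th pair, place $\psi_{\Lambda j}$ if its signal comes from $S_1$, and $\psi_{-\Lambda j}^{-1}-1$ if its signal comes from $S_2$. All other edges of the path carry the identity, and $\ell_v=0$ at its interior vertices.

We claim that the $j$th pair subtracts 1 when $g>j$ and leaves its signal unchanged when $g<j$. By induction along the path, the incoming signal is $\Lambda g+r$ or $-\Lambda g+r$, according to its origin. Here $r$ consists of offsets, fewer than $k$ earlier subtractions, and possibly one copy of $g$. Hence $|r|\le B'$. Since $\Lambda|g-j|>B'+\rho$, the claim follows from (F3).

If $o$ lies in some $S_i$, the signal from the path enters it as an offset within the permitted bound. In all cases,

$$y_o=\Lambda g+(1-\Lambda)g-\lfloor g\rfloor+\sum_{v\in Q}\xi_v=\{x\}+\sum_{v\in Q}\xi_v .\qquad ∎$$

**Analysis of Theorem 1 (lower bound):** Let $P_0$ be one vertex. Form the path $P_j$ by joining two copies of $P_{j-1}$ end to end with $4\cdot2^j$ edges. Then $P_j$ has $4j2^j$ edges and, by Proposition 2, capacity $2^{j(j+1)/2}$. For large $M$, take $J=\lfloor\log(M/(8n\log M))\rfloor$. The chain contains $n$ disjoint copies of $P_J$, so (F4) gives

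$$\log R_n(T)\ge \frac{nJ^2}2-n^2=\frac n2\log^2\frac M{\log M}-O(\log M).\qquad ∎$$

**Remark 1:** Consider $N$ equally spaced points with alternating labels. Every forward topology needs at least $N-2$ neurons to classify them. By the construction and the upper bound in (2), the least $M$ for the reversed chain satisfies $\log M=(1+o(1))\sqrt{2\log N}$.

### C. A family of networks

Proposition 2 suggests an invariant of unrooted trees. Put $\mu=1$ for a single vertex, and otherwise

$$\mu(T)=\max\Big\{1,\ \max_{S_1,S_2}\frac{d(S_1,S_2)}4\min\{\mu(S_1),\mu(S_2)\}\Big\}, \tag{5}$$

where $S_1,S_2$ range over disjoint subtrees and $d(S_1,S_2)$ is their distance. The next theorem says that no choice of weights does substantially better than repeated use of Proposition 2.

**Theorem 2:** For every $n\ge1$ and $\varepsilon>0$, there is a constant $C=C(n,\varepsilon)$ such that every rooted tree with $M\ge2$ edges satisfies

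$$M^{-C}\mu(T)^n\le R_n(T)\le M^{C}\mu(T)^{n(1+\varepsilon)}. \tag{6}$$

Consequently, a sequence of reversed topologies has polynomially many regions if and only if $\mu$ is polynomially bounded. If $\log\mu/\log M\to\infty$, then $\log R_n\sim n\log\mu$.

**Analysis (lower bound):** By (F2), Proposition 2, and induction, every tree $S$ has capacity $\mu(S)$. If $\mu(T)\le M^n$, the bound is trivial. Otherwise, note that by (5) a subtree $S$ with $\mu(S)>1$ contains two disjoint subtrees whose values are at least $\mu(S)/M$. Splitting $n-1$ times gives $n$ disjoint subtrees of capacity $\mu(T)/M^n$. Then (F4) yields $R_n(T)\ge(2M)^{-n^2}\mu(T)^n$. ∎

## IV. REGION BOUND ANALYSIS

We now prove the upper bounds. We first show that the output neuron can be moved without changing the zeros of the network. We then count common zeros of $n$ networks with each output placed at a center of its tree. Finally, we count regions through their vertices.

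### A. Moving the output neuron

**Proposition 3:** Let $f$ be a network (1) with all $w_u\ne0$, and let $c$ be any vertex. There is a network $\hat f$ on the same tree, rooted at $c$, with $\operatorname{sgn}\hat f=\operatorname{sgn}f$ everywhere. At a zero of $f$, the hidden pre-activations of $f$ are all nonzero if and only if those of $\hat f$ are. Near such a zero, $\hat f$ is a positive constant multiple of $f$. Vertices with $a_v=0$ keep this property.

**Analysis:** It suffices to treat a child $c$ of the root and iterate. Write $f=A+w\sigma(z_c)$, where $A$ is the network on the root's side of the edge. Since $\sigma^{-1}(s)=-\sigma(-s)/\alpha$, we may set

$$t=\sigma^{-1}(-A/w)=-\sigma(A/w)/\alpha,\qquad \hat f=w(z_c-t)=wz_c+\frac w\alpha\,\sigma(A/w).$$

This is a network rooted at $c$, again with nonzero edge weights. Because $f=w(\sigma(z_c)-\sigma(t))$ and $\sigma$ is strictly increasing, the signs agree.

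The hidden pre-activations are unchanged, except that $A/w$ replaces $z_c$. Where $f=0$, these two vanish together. Near a point with $z_c=t\ne0$, we have $f=\sigma'(z_c)\hat f$. The input weights are only rescaled. ∎

**Remark 2:** This is the equivalence that survives reversal. With nonzero edge weights, the classifiers of a reversed network depend only on its unrooted tree.

### B. Counting zeros and regions

**Preliminaries:** Deleting an edge $e$ splits $T$ into two *sides* $T_e'$ and $T_e''$. Define

$$\beta(T)=1+2n\sum_{e}\min\{\beta(T_e'),\beta(T_e'')\}. \tag{7}$$

Both $\beta$ and $\mu$ are monotone under inclusion of subtrees, the former by induction on $|T|$ and the latter directly from (5).

Every monotone function $\Phi$ on subtrees has a *center*: a vertex $c$ such that, for each edge, the side avoiding $c$ has value at most that of the other side. Indeed, orient each edge toward a side of larger value, breaking ties arbitrarily, and take a sink $c$. The inequality holds for the edges at $c$, and monotonicity extends it to the others.

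In a rooted tree, let $T_u$ consist of $u$ and its descendants. If the root is a center for $\beta$, then

$$\sum_{u\text{ hidden}}\beta(T_u)<\frac{\beta(T)}{2n}. \tag{8}$$

A *pattern* $\pi$ assigns a slope, $1$ or $\alpha$, to each hidden neuron. Freezing these slopes turns each $z_v$ into an affine function $z_v^\pi$. For fixed edge weights, the coefficients of the functions $z_v^\pi$ are obtained from the $(a_v,b_v)$ by an invertible triangular linear map. Hence almost every choice of the $(a_v,b_v)$ is in *general position*: for every $\pi$, any $n$ of the $z_v^\pi$ have independent gradients, and no $n+1$ have a common zero. This includes the outputs, and it applies equally to several networks taken together.

A *regular zero* of networks $f_1,\dots,f_n$ on $\mathbb R^n$ is a common zero at which all hidden pre-activations are nonzero and the Jacobian is nonsingular. There is at most one for each pattern, and regular zeros persist under small changes of the parameters.

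**Proposition 4:** Networks on rooted trees $T_1,\dots,T_n$ have at most $\prod_i\beta(T_i)$ regular zeros.

**Analysis:** We use induction on the integer $\prod_i\beta(T_i)$. If every tree is a single vertex, the system is affine and the claim holds.

Otherwise, suppose that $\beta(T_1)$ is the largest factor. We treat the parameters of the $n$ networks as independent. Make all edge weights nonzero by a perturbation, move each root to a center by Proposition 3, and perturb into general position. None of these steps decreases the number of regular zeros.

Let $x$ be a regular zero with pattern $\pi$. It lies on the line $f_2^\pi=\dots=f_n^\pi=0$, which is all of $\mathbb R$ when $n=1$. Every hidden $z_u^\pi$ is nonconstant on this line. Let $y$ be a point of the line nearest to $x$ at which one of them, say $z_u^\pi$, vanishes. On the segment from $x$ to $y$, we have $z_v=z_v^\pi$ for every $v$.

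By general position, $z_u,f_2,\dots,f_n$ are the only pre-activations or outputs that vanish at $y$. Therefore $y$ determines $\pi$ except for the slope of $u$. The map $x\mapsto(u,y)$ is thus at most two-to-one.

Consider the system $(z_u,f_2,\dots,f_n)$, where $z_u$ is viewed as a network on $T_u$. If $u$ belongs to some $f_i$ with $i\ge2$, delete $T_u$ from that network. Since $\sigma(z_u(y))=0$, the deletion changes no remaining value at $y$. It changes the gradient of $f_i^\pi$ by a multiple of $\nabla z_u^\pi$. Hence $y$ is a regular zero of the resulting system, which depends only on $u$.

By (8), $\beta(T_u)<\beta(T_1)$. By induction and monotonicity, there are at most $\beta(T_u)\prod_{j\ge2}\beta(T_j)$ such points $y$. Summing over the hidden neurons of all $n$ networks and using (8), the number of regular zeros is at most

$$2\sum_{i=1}^n\frac{\beta(T_i)}{2n}\prod_{j\ge2}\beta(T_j)\le\prod_{j=1}^n\beta(T_j).\qquad ∎$$

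**Proposition 5:** Every rooted tree with $M\ge1$ edges satisfies $R_n(T)\le(2M\beta(T))^n$.

**Analysis:** Give an input the pattern that has slope 1 exactly where $z_u>0$. The inputs with a given pattern form a convex set on which $f$ is affine, so it suffices to count the patterns that occur. There are at most $2^M$, which settles the case $M<n$.

Choose one witness for each pattern that occurs. Lower the hidden biases slightly, one at a time and parents before children. This makes every hidden pre-activation nonzero at every witness without changing the patterns. Then perturb into general position.

Each pattern now occurs on a nonempty open polyhedron. Its closure has a vertex $y$, because the defining normals span $\mathbb R^n$. Exactly $n$ hidden pre-activations vanish at $y$, so $y$ serves at most $2^n$ patterns.

Cut the outbound edges of those $n$ neurons. They become the outputs of networks on $n$ subtrees of $T$. No value at $y$ changes, and their gradients change by an invertible triangular transformation. Thus $y$ is a regular zero of these networks. By Proposition 4, there are at most $2^n\binom Mn\beta(T)^n$ patterns. ∎

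### C. Estimating the bound

**Analysis of Theorem 1 (upper bound):** Let $\bar\beta(s)$ be the maximum of $\beta$ over trees with at most $s$ vertices. Fix such a tree and an integer $1\le t\le s/2$. Call an edge *balanced* if both its sides have at least $t$ vertices.

If a balanced edge exists, choose within each of its two sides an inclusion-minimal side of a balanced edge. The two chosen subtrees are disjoint. Each has at least $t-1$ edges, and by minimality none of these edges is balanced. So there are at most

$$s-2t+1\le2(\lfloor s/2\rfloor-t+1)$$

balanced edges. We bound each minimum in (7) by $\bar\beta$ at the size of the smaller side. Since $\bar\beta$ is nondecreasing, summation by parts gives

$$\bar\beta(s)\le1+4n\sum_{1\le t\le s/2}\bar\beta(t).$$

Unrolling this inequality gives $\bar\beta(s)\le\sum_{0\le J\le\log s}(4n)^JA_J$. Here $A_0=1$, and $A_J$ counts the sequences of $J$ positive integers with $t_1\le s/2$ and $t_{j+1}\le t_j/2$.

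Such a sequence is determined by the nonnegative integers $d_j=t_j-2t_{j+1}$ for $j<J$ and $d_J=t_J-1$. They satisfy $\sum_j2^jd_j\le s-2^J$. The disjoint cubes $(d_1,\dots,d_J)+[0,1)^J$ therefore lie in the simplex $\{y\ge0:\sum_j2^jy_j\le2s\}$. Comparing volumes,

$$A_J\le\frac{(2s)^J}{J!\,2^{J(J+1)/2}} .$$

Take $s=M+1$ and $L=\log s$. Since $J!\ge L^Je^{-L}$, each $J\le L$ satisfies

$$(4n)^JA_J\le(8en)^L\,(s/L)^J\,2^{-J^2/2}\le(8en)^L\,2^{\frac12\log^2(s/L)} .$$

Hence

$$\log\beta(T)\le\frac12\log^2\frac M{\log M}+O(\log M). \tag{9}$$

Proposition 5 completes the proof of Theorem 1. ∎

**Analysis of Theorem 2 (upper bound):** Choose an integer $K$ with $2n\sum_{i\ge K}(4/i)^{1+\varepsilon}\le\frac12$, and put $\gamma=\log(8nK)$. By Proposition 5, it suffices to prove

$$\beta(T)\le W(T):=\mu(T)^{1+\varepsilon}|T|^\gamma .$$

We use induction on $|T|$, the case of one vertex being clear. Root $T$ at a center for $\mu$, and group the edges by the depth $i$ of their child endpoint $u$. For each $i$, the subtrees $T_u$ are disjoint.

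*Depths $i\ge K$.* Let $u_1$ be the ancestor of $u$ at depth 1, and put $A=T\setminus T_{u_1}$. Then $\mu(A)\ge\mu(T_{u_1})\ge\mu(T_u)$ and $d(A,T_u)=i$. By (5), $\mu(T_u)\le4\mu(T)/i$. We bound the minimum in (7) by $W(T_u)$. Since $\sum_u|T_u|^\gamma\le|T|^\gamma$ at each depth, these edges contribute at most

$$2n\sum_{i\ge K}(4/i)^{1+\varepsilon}\,W(T)\le W(T)/2 .$$

*Depths $i<K$.* Here we use the side with fewer vertices. Its size is $s_u\le\min(|T_u|,|T|/2)$, and its value of $\mu$ is at most $\mu(T)$. At each depth, $\sum_us_u^\gamma\le(|T|/2)^{\gamma-1}|T|$. These edges therefore contribute at most $4n(K-1)2^{-\gamma}W(T)$.

Finally, the term 1 in (7) is at most $2^{-\gamma}W(T)$. Altogether,

$$\beta(T)\le\big(\tfrac12+4nK2^{-\gamma}\big)W(T)=W(T).\qquad ∎$$

**Remark 3:** Size and depth together do not determine the count, even to leading order in the exponent. Take a complete binary tree of height $h$ and subdivide each edge into $2^h$ edges. Then $\mu\ge2^{h(h-1)}$, so $\log R_n\ge(n/4-o(1))\log^2M$. Now take a tree of the same size and depth that consists of paths joined only at the root. Applying (9) to each path and then (7) gives $\log R_n\le(n/8+o(1))\log^2M$.

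## V. DEEP BLOCKS

The modules in [1] may consist of several operations, so it is natural to let a shortcut span more than one neuron. Let $T^{[m]}$ be obtained by subdividing every edge of $T$ into $m$ edges, with input shortcuts only at the original vertices. Each hidden neuron thus becomes a plain chain of $m$ neurons. For $n=1$, let $Z(T,m)$ be the largest number of sign changes of the reversed network.

The *tree-depth* $\operatorname{td}(T)$ is 1 for a single vertex. Otherwise, it is the minimum over vertices $c$ of one plus the largest tree-depth of a component of $T-c$. It is monotone under inclusion [18].

**Theorem 3:** If $T$ has $M$ edges and $h=\operatorname{td}(T)$, then for every $m\ge1$,

$$\tfrac12(m/4)^{h-1}\le Z(T,m)\le(Mm+1)^{h-1}.$$

**Analysis:** A tree $S$ with $\operatorname{td}(S)\ge j+1\ge2$ contains two disjoint subtrees of tree-depth at least $j$. Otherwise, all such subtrees would meet pairwise, and by the Helly property of subtrees of a tree they would share a vertex. Deleting that vertex would show $\operatorname{td}(S)\le j$.

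After subdivision, the two subtrees are at distance at least $m$. By (F2), Proposition 2, and induction, $T^{[m]}$ has capacity $(m/4)^{h-1}$, with the input entering only at original vertices. Taking $Q=\{o\}$ and subtracting $\frac12$ from the output gives the lower bound.

For the upper bound, let $Z_j$ be the largest number of sign changes of a network on a subtree of $T^{[m]}$ whose original vertices form a subtree of $T$ of tree-depth at most $j$. If there is no original vertex, the network is constant, so $Z_0=0$.

For $j\ge1$, we use the fact that sign changes persist under small perturbations. Make the edge weights nonzero. By Proposition 3, move the root to an original vertex whose deletion lowers the tree-depth. Then perturb the biases, children before parents, so that no pre-activation vanishes on an interval or at one of its own breakpoints.

Every zero of a hidden pre-activation is now a sign change, so each has at most $Z_{j-1}$ zeros. The output is affine between consecutive zeros of the hidden pre-activations. Hence $Z_j\le1+MmZ_{j-1}$, and $Z_h\le(Mm+1)^{h-1}$. ∎

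**Remark 4:** A path with $M$ edges has tree-depth $\lfloor\log(M+1)\rfloor+1$. For fixed $M$, the reversed chain of $M$ blocks therefore has $\Theta(m^{\lfloor\log(M+1)\rfloor})$ sign changes. This is the order for a fully connected network of width $m$ with $\lfloor\log(M+1)\rfloor$ hidden layers [4], [6]. The forward chain of the same blocks has at most $Mm+1$.

## VI. DISCUSSION

The unraveled view [7] assigns $M+1$ paths to every forward and reversed topology, so it cannot distinguish them. The difference lies in what a hidden neuron sees. In a forward network, it sees a monotone function of one affine form. In a reversed network, it can see an oscillating function.

Invertibility of the leaky ReLU drives both of our bounds. It lets one neuron carry an earlier result while it helps to compute a new one, which produces superpolynomial growth. It also lets us evaluate the network from both ends toward the middle, which rules out exponential growth. Neither bound depends on $\alpha$.

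Our results concern maxima over all parameters. The construction uses large weights, and we make no claim that training finds it. We also do not know whether $\varepsilon$ can be removed from (6) for all trees.

## VII. CONCLUSION

We have shown that reversing the sparse shortcut family of [1] turns equally expressive topologies into a hierarchy ordered by the invariant $\mu$. Up to polynomial factors, the one-neuron-wide chain is at the top, with $M^{(n/2+o(1))\log M}$ linear regions. For deep blocks, the exact exponent is the tree-depth minus one. A natural next step is to determine the approximation rates that these regions can support.
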